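# An Inconsistency Theorem for Truncated Randomized Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized singular value decomposition (rSVD) computes an oversampled random subspace and then truncates it to the target rank $k$. Chen, Huang and Wang (2020) proved that, for a Gaussian sketch, the mean projector before truncation ranks the left singular vectors correctly. We show how far this extends to the rank-$k$ output, for Gaussian sketches and matrices with distinct positive singular values. With $q$ power iterations, the mean output projector has the correct leading $k$-dimensional eigenspace whenever the condition number is at most $\sqrt{(2q+3)/(2q+1)}$. This constant is best possible. Above it, for large $k$ and suitable oversampling, averaging infinitely many runs can lose a fixed fraction of the $k$ leading singular vectors. No fixed spectral gap prevents inconsistency: for fixed oversampling and large $k$, the gap needed is $k^{\Theta(1/(q+1)^2)}$. For the right singular vectors, a gap of $\sqrt2$ always suffices.

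## 1. Introduction

The leading singular subspace of a large matrix is often computed by random sketching. Let $A=U\Sigma V^\top$ be a real $m\times n$ matrix with $m\le n$, singular values $\sigma_1>\dots>\sigma_m>0$, and left singular vectors $u_1,\dots,u_m$. Fix a rank $k$, an oversampling $p\ge1$ with $\ell=k+p<m$, and an integer $q\ge0$. We study the following algorithm (Rokhlin et al., 2009; Halko et al., 2011).

**Algorithm 1 (Gaussian rSVD).**

1. Draw an $n\times\ell$ standard Gaussian matrix $\Omega$.
2. Find an orthonormal basis $Q$ for the range of $Y=(AA^\top)^qA\Omega$.
3. Return the rank-$k$ truncated SVD $\widehat U_k\widehat\Sigma_k\widehat V_k^\top$ of $QQ^\top A$.

Chen, Huang and Wang (2020) proved that $U^\top E(QQ^\top)U$ is diagonal with strictly decreasing entries. This property justifies the integrated SVD of Chen et al. (2016), which averages $QQ^\top$ over independent runs. It concerns Step 2, and it says nothing about the truncation in Step 3.

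Their sign-change argument still gives
$$E(\widehat U_k\widehat U_k^\top)=U\Lambda U^\top,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m).$$
We call the output *consistent* if $\min_{i\le k}\lambda_i>\max_{j>k}\lambda_j$. In that case, the leading $k$-dimensional eigenspace of an average of independent output projectors converges to $\operatorname{span}(u_1,\dots,u_k)$.

A *reversal* is an inequality $\lambda_j>\lambda_i$ with $i\le k<j$. If one occurs, every leading $k$-dimensional eigenspace of the mean either contains $u_j$ or is orthogonal to $u_i$. The largest principal angle between the averaged estimate and its target then tends to $\pi/2$ as the number of runs grows.

The closest earlier work on this question is by Fan et al. (2019), who call the same property unbiasedness. They prove it for sample principal components with symmetric innovations, provided the mean projector is within $1/2$ of the true one in spectral norm. They note that the order is not guaranteed otherwise. For the rSVD, Dereziński et al. (2020) approximate the mean of the untruncated projector, while Epperly and Webber (2026) and Yang (2026) study its mean approximation error. We know of no earlier example of a reversal for Algorithm 1.

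In this article, we construct reversals and find the exact condition number above which they occur. We also bound, from both sides, the spectral gap that excludes them.

## 2. Main theorems

The matrices in the theorems below have distinct positive singular values.

**Theorem 2.1.** *Let $\kappa_q=\sqrt{(2q+3)/(2q+1)}$.*

*(a) If $\sigma_1/\sigma_m\le\kappa_q$, the output is consistent for all $k$ and $p$. It is also consistent if $\sigma_1^2+\sigma_{k+1}^2\le2\sigma_k^2$, and hence always when $k=1$.*

*(b) For every $\kappa>\kappa_q$ there is $\delta>0$ with the following property. For arbitrarily large $k$, there are $p$ and $A$ with $\sigma_1/\sigma_m<\kappa$ such that at least $\delta k$ of $u_1,\dots,u_k$ are orthogonal to every leading $k$-dimensional eigenspace of $E(\widehat U_k\widehat U_k^\top)$.*

Without power iterations, the threshold is $\sqrt3$.

**Theorem 2.2.** *(a) For every $p\ge1$ there is $b_p>0$ such that, for all $k$ and $q$ for which the right side below exceeds one, some matrix satisfies $\lambda_m>\lambda_k$ and*
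$$\sigma_k/\sigma_{k+1}\ \ge\ b_p\,k^{1/(8(q+1)(2q+3))}.$$

*(b) There is an absolute constant $B$ such that the output is consistent whenever*
$$\sigma_k/\sigma_{k+1}\ \ge\ B\,k^{1/(2\gamma^2)},\qquad \gamma=1+(2q+1)\min(1,p/3).$$
*For $p\ge3$ the exponent is $1/(8(q+1)^2)$.*

Thus, for fixed $p$ and a fixed lower bound on the gap that exceeds $B$, the number of power iterations needed to guarantee consistency has order $\sqrt{\log k}$.

### 2.1. Notation and a rotation identity

We work in the basis $U$. Put
$$r=2q+1,\qquad d=m-\ell,\qquad \mu_l=\sigma_l^2,\qquad c_l=\mu_l^r,$$
and let $M=\operatorname{diag}(\mu_l)$ and $C=\operatorname{diag}(c_l)$. Then $Y=C^{1/2}G$, where $G$ is $m\times\ell$ standard Gaussian with rows $g_l^\top$. Let $\mathcal S$ be the range of $Y$. Its orthogonal complement is distributed as the range of $W=C^{-1/2}H$, where $H$ is $m\times d$ standard Gaussian. The rows of $W$ and $H$ are $w_l^\top$ and $h_l^\top$.

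The compression of $M$ to $\mathcal S$ has eigenvalues $\theta_1\ge\dots\ge\theta_\ell$ and orthonormal eigenvectors $x_1,\dots,x_\ell$, called Ritz values and Ritz vectors. By interlacing, $\mu_{a+d}\le\theta_a\le\mu_a$. Define
$$P=QQ^\top,\qquad N=I-P,\qquad K=\sum_{a\le k}x_ax_a^\top,\qquad D=P-K .$$
Step 3 keeps the range of $K$ and discards that of $D$, so $\lambda_j=EK_{jj}$. Changing the sign of a row of $G$ conjugates $K$ by the same sign change, so $EK$ is diagonal. We often use the relation $(M-\theta_a)x_a=NMx_a$.

For $i\ne j$, let
$$J=e_ie_j^\top+e_je_i^\top,\qquad X=e_ie_j^\top-e_je_i^\top,\qquad \eta=\frac{c_i-c_j}{c_i+c_j}.$$
The rotations $G\mapsto e^{\phi X}G$ preserve the law of $G$. We call an orbit a *circle* and write $\langle\cdot\rangle$ for the average over it. After rescaling $\phi$ by a positive constant, the derivatives along a circle are
$$\dot Y=TY,\qquad \dot P=NTP+PT^\top N,\qquad T=X+\eta J=\frac{2(c_ie_ie_j^\top-c_je_je_i^\top)}{c_i+c_j}.\tag{1}$$
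Integrating such derivatives is the standard way to obtain Ward or Stein identities. The first lemma ensures that $K$ is differentiable. It uses the codimension count of von Neumann and Wigner (1929).

**Lemma 2.3.** *(a) Allow ties among the $\mu_l$. Almost surely, every multiple Ritz value is an eigenvalue of $M$ of multiplicity greater than $d$.*

*(b) If the $\mu_l$ are distinct, then almost surely the Ritz values are simple on the whole circle through $G$.*

*Proof.* The map $(Y,\theta)\mapsto Y^\top(M-\theta)Y$ is a submersion into the symmetric matrices wherever $(M-\theta)Y$ has rank $\ell$. Symmetric matrices of corank at least two have codimension three. Hence the matrices $Y$ that have a multiple Ritz value $\theta$ with $\mathcal S\cap\ker(M-\theta)=0$ form a semialgebraic set of codimension at least two. Almost surely, $\mathcal S$ meets each eigenspace of dimension at most $d$ only at zero. This proves (a).

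For distinct $\mu_l$, it remains to consider $\theta=\mu_l$ with $e_l\in\mathcal S$. The subspaces containing $e_l$ form a Grassmannian of codimension $d\ge1$. Those for which $\mu_l$ is a multiple Ritz value form a proper algebraic subset of it, because coordinate subspaces do not have this property. Rank-deficient matrices $Y$ also have codimension at least two. The whole exceptional set therefore has codimension at least two, and the circles that meet it fill a null set. ∎

Our examples will first be built with ties. If $\theta_k>\theta_{k+1}$ almost surely for such a spectrum, then tied indices have equal $\lambda_j$. By bounded convergence, all $\lambda_j$ are also continuous at that spectrum. Strict inequalities between them therefore survive a small perturbation that breaks the ties.

**Lemma 2.4.** *Let the $\mu_l$ be distinct, let $i<j$, and put $\zeta=(c_i\mu_i-c_j\mu_j)/(c_i-c_j)$. Almost surely,*
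$$\langle K_{ii}-K_{jj}\rangle=\eta\langle\Phi\rangle,\qquad
\Phi=\operatorname{tr}(KJNJ)+\sum_{a\le k<b\le\ell}\frac{2\zeta-\theta_a-\theta_b}{\theta_a-\theta_b}\,(x_a^\top Jx_b)^2 .\tag{2}$$

*Proof.* At a given point of the circle, take $Q=[x_1,\dots,x_\ell]$, and continue this orthonormal basis with $\dot Q=NTQ$. We have $MT+T^\top M=2\eta\zeta J$. The $(a,b)$ entry of the derivative of $Q^\top MQ$ is therefore
$$\begin{aligned}\Delta_{ab}&=x_a^\top(M-\theta_a)Tx_b+x_b^\top(M-\theta_b)Tx_a\\
&=\eta(2\zeta-\theta_a-\theta_b)\,x_a^\top Jx_b-(\theta_a-\theta_b)\,x_a^\top Xx_b .\end{aligned}$$
First-order perturbation of a spectral projector gives
$$\dot K=NTK+KT^\top N+\sum_{a\le k<b\le \ell}\frac{\Delta_{ab}}{\theta_a-\theta_b}(x_ax_b^\top+x_bx_a^\top).$$
In $\dot K_{ij}=\frac12\operatorname{tr}(J\dot K)$, the terms containing $X$ add up to
$$\operatorname{tr}\{KJ(N+D)X\}=\operatorname{tr}(KJX)-\operatorname{tr}(KJKX)=K_{jj}-K_{ii},\tag{3}$$
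since $KJK$ is symmetric and $X$ is skew-symmetric. The other terms add up to $\eta\Phi$. Finally, $\langle\dot K_{ij}\rangle=0$. ∎

### 2.2. Proof of Theorem 2.1

(a) Let $i\le k<j$. The definition of $\zeta$ gives $\zeta>\mu_i$. Since $t^{r-1}$ is nondecreasing, we also have
$$\zeta=\frac{r+1}{r}\cdot\frac{\int_{\mu_j}^{\mu_i}t^r\,dt}{\int_{\mu_j}^{\mu_i}t^{r-1}\,dt}\ \ge\ \frac{r+1}{r}\cdot\frac{\mu_i+\mu_j}{2}.$$
Consequently,
$$2\zeta-\mu_{k+1}\ge2\zeta-\mu_i\ge\frac{r+2}{r}\mu_m=\kappa_q^2\mu_m .$$
Either hypothesis now gives $2\zeta\ge\mu_1+\mu_{k+1}\ge\theta_a+\theta_b$ in (2). Hence $\Phi\ge\operatorname{tr}(KJNJ)\ge0$. This trace equals one at a coordinate subspace containing $e_i$ but not $e_j$, so it is positive with positive probability. Thus $\lambda_i>\lambda_j$.

(b) The idea is that kept vectors which approximate large singular directions also acquire mass where the sketch is weak. This effect can favor the smallest singular values.

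*First, we choose the spectrum.* Fix $s$ with $(r+2)/r<s<\kappa^2$. Take $\alpha>0$ so small that
$$\theta_*:=(1-\alpha)s+\alpha>\frac{r+2}{r},\qquad 2\alpha s^r<1-\alpha .$$
The function $\varphi(\mu)=\mu^r(\theta_*-\mu)^2$ has $\varphi'(1)>0$. Choose $\nu\in(1,\theta_*)$ with $\varphi(\nu)>\varphi(1)$.

Let $L$ be a large constant, and let $d\to\infty$. Give $M$ the eigenvalues $s,\nu,1$ with multiplicities
$$m_1=\lceil\alpha s^rLd\rceil,\qquad d,\qquad m_3=\lceil(1-\alpha)Ld\rceil .$$
Put $k_0=\lfloor d/L^2\rfloor$, $k=m_1+k_0$ and $p=m_3-k_0$, so that $m-\ell=d$.

The Ritz value $1$ almost surely has multiplicity $m_3-d\le p$, so $\theta_k>1$. Also $\theta_{k+1}\le\nu$. Lemma 2.3(a) then gives $\theta_k>\theta_{k+1}$ almost surely.

*Next, we locate the Ritz values.* Put $\varepsilon=L^{-1/2}$. Error terms are in spectral norm, with constants depending only on $q,s,\alpha,\nu$.

For $m'\ge d$, all singular values of an $m'\times d$ standard Gaussian matrix are within $2\sqrt d$ of $\sqrt{m'}$ with probability at least $1-2e^{-d/2}$ (Davidson and Szarek, 2001, Theorem II.13). We work on the event that this holds for the three row blocks of $H$. Then $W^\top W=Ld\,(I+O(\varepsilon))$. The orthonormal basis $Z=W(W^\top W)^{-1/2}$ of $\mathcal S^\perp$ has row blocks satisfying
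$$Z_1^\top Z_1=\alpha I+O(\varepsilon),\qquad Z_2=O(\varepsilon),\qquad Z_3^\top Z_3=(1-\alpha)I+O(\varepsilon).\tag{4}$$

The vectors $(y,\,0,\,-Z_3(Z_3^\top Z_3)^{-1}Z_1^\top y)$ form an $m_1$-dimensional subspace of $\mathcal S$. Their last block has squared norm at most $(\frac{\alpha}{1-\alpha}+O(\varepsilon))\|y\|^2$. The minimax principle and interlacing give
$$\theta_{m_1}\ge\theta_*-O(\varepsilon),\qquad \theta_{m_1+1}\le\nu .\tag{5}$$

*Then, we compute the contribution of the first $m_1$ Ritz vectors.* Let $\bar\mu=\alpha s+1-\alpha$, $v=\alpha(1-\alpha)(s-1)^2$ and $F=PMZ$. By (4),
$$F=(M-\bar\mu)Z+O(\varepsilon),\qquad F^\top F=vI+O(\varepsilon).$$
Since $\theta_*+\bar\mu=s+1$, the matrices $(M-\theta_*)(M-\bar\mu)$ and $(M-s)(M-1)$ differ by a multiple of $I$. Moreover, $PZ=0$ and $(M-s)(M-1)Z=O(\varepsilon)$. It follows that $P(M-\theta_*)F=O(\varepsilon)$.

Fix $j>m_1$, and put $z=Z^\top e_j$ and $f=Fz\in\mathcal S$. Then
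$$(\mu_j-\theta_a)\,e_j^\top x_a=e_j^\top NMx_a=f^\top x_a,$$
and
$$\sum_a(f^\top x_a)^2=(v+O(\varepsilon))\|z\|^2,\qquad \sum_a(\theta_a-\theta_*)^2(f^\top x_a)^2=O(\varepsilon^2)\|z\|^2 .$$
For large $L$, (5) implies that, for every $a\le\ell$,
$$\mathbf 1_{\{a\le m_1\}}(\theta_a-\mu_j)^{-2}=(\theta_*-\mu_j)^{-2}+O(|\theta_a-\theta_*|),$$
where the left side is read as zero for $a>m_1$. The Cauchy–Schwarz inequality now gives
$$\sum_{a\le m_1}(e_j^\top x_a)^2=\frac{v+O(\varepsilon)}{(\theta_*-\mu_j)^2}\cdot\frac{\|w_j\|^2}{Ld}.$$

*Finally, we take expectations.* We have $E\|w_j\|^2=d/\mu_j^r$, and the exceptional event contributes $o(1)$ as $d\to\infty$. The other $k_0$ kept vectors add total mass at most $k_0$ to the $d$ middle coordinates, whose values of $\lambda$ are equal. Therefore
$$\lambda_k\le\frac{v+O(\varepsilon)}{L\varphi(\nu)}+\frac1{L^2}+o(1),\qquad
\lambda_m\ge\frac{v+O(\varepsilon)}{L\varphi(1)}-o(1).\tag{6}$$
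For large $L$ and then large $d$, we obtain $\lambda_m>\lambda_k$ and $m_3>k$. More than $k$ indices thus outrank each of $m_1+1,\dots,k$. The ratio $k_0/k$ has a positive limit. Breaking the ties completes the proof. ∎

The same example applies when one averages the rank-$k$ approximations themselves.

**Corollary 2.5.** *We have $E(\widehat U_k\widehat\Sigma_k\widehat V_k^\top)=U\Lambda\Sigma V^\top$. If $\kappa>\sqrt{(4q+5)/(4q+1)}$, there are $k$, $p$ and $A$ with $\sigma_1/\sigma_m<\kappa$ and $\lambda_m\sigma_m>\lambda_k\sigma_k$.*

*Proof.* The output equals $\widehat U_k\widehat U_k^\top A$, which gives the formula. In the construction above, take $\theta_*>(4q+5)/(4q+1)$. Then $\varphi(\mu)/\sqrt\mu$ has positive derivative at $1$. Choose $\nu$ with $\varphi(\nu)/\sqrt\nu>\varphi(1)$ and apply (6). ∎

### 2.3. Proof of Theorem 2.2(a)

*First, we bound $1-\lambda_m=EN_{mm}+ED_{mm}$ from above.* Suppose that $d=3$ and that $\mu_1$ has multiplicity $m_1>4$. We claim that
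$$EN_{mm}\le\frac{3c_1}{(m_1-4)c_m},\qquad ED_{mm}\le\mu_{k+1}\,c_m\sum_{l<m}\frac1{\mu_lc_l}.\tag{7}$$
Let $W_1$ consist of the first $m_1$ rows of $W$. Then $N_{mm}\le w_m^\top(W_1^\top W_1)^{-1}w_m$, and the inverse Wishart mean gives the first bound.

A unit vector $x$ in the range of $D$, with coordinates $x(l)$, satisfies $W^\top x=0$ and $x^\top Mx\le\mu_{k+1}$. Take the inner product of $W^\top x=0$ with $w_m$ and apply the Cauchy–Schwarz inequality. This gives
$$x(m)^2\le\mu_{k+1}\sum_{l<m}\frac{(w_l^\top w_m)^2}{\mu_l\|w_m\|^4}.$$
The maximum of the left side over such $x$ is $D_{mm}$. Since $E\|w_m\|^{-2}=c_m$, the second bound follows.

*Next, we choose the spectrum.* Let $b\le1/2$ be a small constant depending only on $p$. Put
$$m=k+p+3,\qquad m_1=k-3,\qquad s=m_1^{1/(r+1)},\qquad \rho=b\,s^{1/(2r+4)}.$$
With $b_p=\sqrt b/3$, the hypothesis of the theorem implies $\rho>1$. In particular, $s^{1/(2r)}>2$. The eigenvalues of $M$ form four blocks:

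- $s$, repeated $m_1$ times;
- $\rho$, repeated three times;
- $p+2$ equally spaced values from $1$ down to $1/2$;
- the single value $s^{-1/(2r)}$.

Only $s$ has multiplicity greater than $d=3$, and $\theta_{k+1}\le1$. Hence $\theta_k>\theta_{k+1}$ almost surely.

Write $\lesssim$ for an inequality up to a factor $C_p^{\,r}$, where $C_p$ depends only on $p$ and not on $b$. By (7),
$$1-\lambda_m\lesssim s^{-1/2}.\tag{8}$$

*Finally, we bound $1-\lambda_k$ from below.* Let $H_1,H_2$ be the first two row blocks of $H$. For a large constant $L=L(p)$, the following hold together with probability at least $1/2$:

- $\|H_1\|^2\le Lm_1$, so that $\|W_1\|^2\le Ls$;
- the singular values of $H_2$ lie in $[1/L,L]$, and $\|h_m\|\ge1/L$;
- each $h_l$ in the third block has norm at most $L$ and distance at least $1/L$ from the line $\mathbb Rh_m$.

On this event, put $x=x_{k+1}$ and $\theta=\theta_{k+1}\le1$, and write $(M-\theta)x=W\xi$. Let $x^{(1)},x^{(2)}$ be the first two blocks of $x$, and set $y=\rho^{(r+2)/2}\|x^{(2)}\|$. We show that $1\lesssim y$.

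The second block of the equation gives $\|\xi\|\le Ly$. Also $\|x^{(2)}\|+\|W_2^\top x^{(2)}\|\lesssim y$. The first block gives $x^{(1)}=W_1\xi/(s-\theta)$, so $\|x^{(1)}\|+\|W_1^\top x^{(1)}\|\lesssim y$.

Let $l_*$ be an index of the third block for which $\mu_l$ is closest to $\theta$. Every other index of that block has $|\mu_l-\theta|\ge1/(4p+4)$, and hence $|x(l)|\lesssim y$. The equation $W^\top x=0$ now yields
$$\|x(l_*)w_{l_*}+x(m)w_m\|\lesssim y .$$
Projecting orthogonally to $w_m$ gives $|x(l_*)|\lesssim y$, and then $|x(m)|\lesssim y$. Thus $1=\|x\|\lesssim y$.

It follows that
$$b^{-(r+2)}s^{-1/2}=\rho^{-(r+2)}\lesssim E\|x^{(2)}\|^2\le3(1-\lambda_k).$$
Comparison with (8) gives $\lambda_m>\lambda_k$ when $b$ is small enough in terms of $p$ alone. The gap is $\sqrt\rho=\sqrt b\,(k-3)^{1/(8(q+1)(2q+3))}$, which strictly exceeds the claimed bound. We finish by breaking the ties. ∎

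### 2.4. Proof of Theorem 2.2(b)

Define
$$t_i=\Big\{g_i^\top\Big(\sum_{l\ne i}c_lg_lg_l^\top\Big)^{-1}g_i\Big\}^{-1},\qquad f_i(t)=\sum_{l\ne i}\frac{c_l}{c_l+t}.$$
Two facts come from the argument of Chen, Huang and Wang (2020). The Sherman–Morrison formula gives $N_{ii}=t_i/(c_i+t_i)$. Exchanging $g_i$ and $g_j$ shows that $t_i$ is stochastically smaller than $t_j$ when $i<j$. We also need the following identity.

**Lemma 2.6.** *For each $i$ there is a random variable $\vartheta\in[0,1]$ such that*
$$2E\{t_i\psi'(t_i)\}=E\{\psi(t_i)(\ell-f_i(t_i)-\vartheta)\}$$
*for every continuous, piecewise $C^1$ function $\psi$ on $[0,\infty)$ that is eventually constant.*

*Proof.* Since $t_i$ has no atoms, approximation lets us assume that $\psi$ is $C^1$. Put $t=t_i$ and $x=P_{ii}$, so that $t=c_i(1-x)/x$. For $j\ne i$, put
$$a_j=c_i(1-x)+c_jx,\qquad s_j=\frac{c_jx}{a_j}=\frac{c_j}{c_j+t},\qquad \pi_j=\frac{P_{ij}^2}{x(1-x)}.$$
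Rescale (1) so that $T=c_ie_ie_j^\top-c_je_je_i^\top$. Then
$$\dot x=2a_jP_{ij},\qquad \dot P_{ij}=a_jP_{jj}-c_jx+(c_j-c_i)P_{ij}^2 .$$
Using $(c_j-c_i)x(1-x)/a_j=s_j-x$, we find that the derivative of $\psi(t)P_{ij}/a_j$ is
$$-2\pi_j\,t\psi'(t)+\psi(t)\{P_{jj}-s_j-\pi_j(s_j-x)\}.$$
Its expectation is zero. Sum over $j\ne i$, using $\sum\pi_j=1$ and $\sum P_{jj}=\ell-x$. The result follows with $\vartheta=\sum\pi_js_j$. ∎

Now normalize $\mu_{k+1}=1$, put $\rho=\mu_k\ge B^2k^{1/\gamma^2}$, and fix $i\le k<j$. Let $Q_2=[x_{k+1},\dots,x_\ell]$. Since $\|M^{1/2}Q_2\|\le1$, we always have
$$D_{ii}\le1/\rho .\tag{9}$$

*First, suppose that $f_j(1)\ge\ell+1$.* Lemma 2.6 with $\psi(t)=(1-t)_+$ gives
$$\Pr(t_j<1)\le3E(t_j;\,t_j<1).\tag{10}$$
In this case $m-2\ge\ell$, so we can define the $2\times2$ matrix
$$\Gamma=[g_i,g_j]^\top\Big(\sum_{l\ne i,j}c_lg_lg_l^\top\Big)^{-1}[g_i,g_j].$$
Along the $(i,j)$ circle, $\Gamma$ is conjugated by rotations, and its eigenvalues $\omega_1\ge\omega_2$ stay fixed. The $\{i,j\}$ block of $N$ is $(I+C_0^{1/2}\Gamma C_0^{1/2})^{-1}$, where $C_0=\operatorname{diag}(c_i,c_j)$. Let $\mathcal E=\{c_i\omega_1>1\}$. This event is a union of circles and has positive probability.

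Outside $\mathcal E$, that block of $N$ is at least $I/2$, so $J(N-D)J$ is positive semidefinite. The fractions in (2) are at least $-1$, because $\zeta>\mu_i>\theta_b$. Hence $\Phi\ge\operatorname{tr}\{KJ(N-D)J\}\ge0$, and $\langle K_{ii}-K_{jj}\rangle\ge0$.

To treat $\mathcal E$, put $a_1=(1+c_i\omega_1)(1+c_j\omega_2)$ and $a_2=(1+c_i\omega_2)(1+c_j\omega_1)$. With a suitable origin for $\phi$,
$$N_{ii}=\frac{(1+c_j\omega_2)\cos^2\phi+(1+c_j\omega_1)\sin^2\phi}{a_1\cos^2\phi+a_2\sin^2\phi},\qquad
N_{jj}=\frac{(1+c_i\omega_1)\cos^2\phi+(1+c_i\omega_2)\sin^2\phi}{a_1\cos^2\phi+a_2\sin^2\phi}.$$
The averages of $\cos^2\phi$ and $\sin^2\phi$, each divided by this denominator, are in the ratio $\sqrt{a_2}:\sqrt{a_1}$. Therefore, on $\mathcal E$ and for $\rho\ge8$,
$$\frac{\langle N_{ii}\rangle^2}{\langle N_{jj}\rangle^2}=\frac{(1+c_j\omega_1)(1+c_j\omega_2)}{(1+c_i\omega_1)(1+c_i\omega_2)}\le\frac{1+c_j/c_i}{2}\le\frac9{16}.$$
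Since $K_{ii}-K_{jj}\ge N_{jj}-N_{ii}-D_{ii}$, we obtain from (9)
$$\lambda_i-\lambda_j\ge\tfrac14E(N_{jj};\mathcal E)-\rho^{-1}\Pr(\mathcal E).$$
We have $1/t_j\le\omega_1$, so $\{t_j<1\}\subset\mathcal E$. Also $N_{jj}\ge\frac12\min(t_j,1)$. By (10), $\Pr(\mathcal E)\le6E(N_{jj};\mathcal E)$. Thus $\lambda_i>\lambda_j$ as soon as $\rho>24$.

*Next, suppose that $f_j(1)<\ell+1$.* Put $\beta=\min(1,p/3)$, so that $\gamma=1+\beta r$. Let $l\le k$. Then $f_l(1)<\ell+1$.

In $f_l$, the terms with index at most $k$ sum to at most $k-1$. Each other term shrinks by a factor of at least $18$ when $t$ goes from $1$ to $35$. Consequently,
$$f_l(35)\le\tfrac{17}{18}(k-1)+\tfrac1{18}(\ell+1)\le k-1+\tfrac p6 .$$
Hence $\ell-f_l(t)-\vartheta\ge5p/6\ge2\beta+1/6$ for $t\ge35$.

Apply Lemma 2.6 to $\psi(t)=(\min(t,u)^\beta-35^\beta)_+$ with $u>35$. Since $t\psi'(t)\le\beta\psi(t)+35\cdot\mathbf 1_{\{t>35\}}$, we get $E\psi(t_l)\le420\Pr(t_l>35)$. Letting $u\to\infty$ gives
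$$E(t_l^\beta;\,t_l>35)\le455\Pr(t_l>35).$$
Use $N_{ll}\le t_l/c_l$ when $t_l\le35$, and $N_{ll}\le(t_l/c_l)^\beta$ otherwise. With an absolute constant $C_1$,
$$EN_{ll}\le C_1c_l^{-\beta}\,E\frac{t_l}{1+t_l}\le C_1\mu_l^{-\beta r}\,EN_{jj}\qquad(l\le k).\tag{11}$$
The last step uses the stochastic order and $c_j\le1$.

It remains to improve (9). Let $\Theta=\operatorname{diag}(\theta_{k+1},\dots,\theta_\ell)$ and $R=MQ_2-Q_2\Theta=NMQ_2$. The $i$th row of $R$ gives
$$(\mu_i-1)^2D_{ii}\le\|R\|^2N_{ii}.$$
Put $\tau=\rho k^{1/\gamma}$, and let $\Pi$ project onto the coordinates with $\mu_l>\tau$. There are at most $k$ of them. We have
$$\|(I-\Pi)R\|\le\sqrt\tau+1,\qquad \|\Pi R\|^2\le\operatorname{tr}(\Pi N)\,\|R\|^2 .$$
Thus $\|R\|^2\le8\tau$ when $\operatorname{tr}(\Pi N)\le1/2$. On the complementary event, use (9) and Markov's inequality. Together with (11), this gives
$$ED_{ii}\le\frac{32\tau}{\rho^2}EN_{ii}+\frac2\rho E\operatorname{tr}(\Pi N)\le34\,C_1\,k^{1/\gamma}\rho^{-\gamma}\,EN_{jj}.$$
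For a large absolute constant $B$, it follows that
$$1-\lambda_i=EN_{ii}+ED_{ii}\le C_1(B^{-2/3}+34B^{-2})\,EN_{jj}<EN_{jj}\le1-\lambda_j .$$
This completes the proof. ∎

### 2.5. The right singular vectors

The obstruction in Theorem 2.2(a) affects only the left factor.

**Proposition 2.7.** *If $\sigma_k\ge\sqrt2\,\sigma_{k+1}$, then for all $p$ and $q$ the leading $k$-dimensional eigenspace of $E(\widehat V_k\widehat V_k^\top)$ is spanned by the $k$ leading right singular vectors of $A$.*

*Proof.* In the basis of the first $m$ right singular vectors, the columns of $\widehat V_k$ are the leading eigenvectors of $S=M^{1/2}PM^{1/2}$. Let $(\theta_a,v_a)$, $a\le m$, be all its eigenpairs, with $\theta_a=0$ for $a>\ell$. Put $K'=\sum_{a\le k}v_av_a^\top$. Its mean is diagonal, as before.

Fix $i\le k<j$. We have $PM^{1/2}v_a=\theta_aM^{-1/2}v_a$. Also $MT=\zeta'X+\eta\zeta J$, where $\zeta'=(c_i\mu_i+c_j\mu_j)/(c_i+c_j)$. By (1),
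$$\begin{aligned}\sqrt{\mu_i\mu_j}\;v_a^\top\dot Sv_b&=\theta_b\,v_a^\top(M-\theta_a)Tv_b+\theta_a\,v_b^\top(M-\theta_b)Tv_a\\
&=\eta\{\zeta(\theta_a+\theta_b)-2\theta_a\theta_b\}\,v_a^\top Jv_b-\zeta'(\theta_a-\theta_b)\,v_a^\top Xv_b .\end{aligned}$$
Using $\langle\dot K'_{ij}\rangle=0$ and the calculation in (3), we obtain
$$\zeta'\langle K'_{ii}-K'_{jj}\rangle=\eta\Big\langle\sum_{a\le k<b\le m}\frac{\zeta(\theta_a+\theta_b)-2\theta_a\theta_b}{\theta_a-\theta_b}\,(v_a^\top Jv_b)^2\Big\rangle .$$
Every coefficient is positive, because $\zeta>\mu_k\ge2\theta_b$. The sum is positive near a coordinate subspace containing $e_i$ but not $e_j$. Hence $EK'_{ii}>EK'_{jj}$. ∎

## 3. Two examples

### 3.1. The order can fail for a $4\times4$ matrix

Let $k=1$ and $m=\ell+1\ge4$. Fix $\sigma_2>\dots>\sigma_m$, and let $\sigma_1\to\infty$. Here $W$ is a single column $(w_1,w')$. Write the leading Ritz vector as $x=(x(1),x')$.

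The test vector $Pe_1$ gives $\theta_1\ge\mu_1P_{11}$. Therefore
$$(\mu_1-\mu_2)\|x'\|^2\le\mu_1-\theta_1\le\mu_1w_1^2/\|w'\|^2 .$$
For $\mu_1\ge2\mu_2$, this bounds $c_1\|x'\|^2$ by $2h_1^2/\|w'\|^2$, which is integrable.

For $j\ge2$, the coordinates $x(j)$ are proportional to $w_j/(\theta_1-\mu_j)$, and $\theta_1\to\infty$. Together with $W^\top x=0$, this gives $c_1x(j)^2\to h_1^2w_j^2/\|w'\|^4$. By dominated convergence,
$$c_1\lambda_j\ \longrightarrow\ E\frac{w_j^2}{\|w'\|^4}=\int_0^\infty\frac{t}{c_j+2t}\prod_{l\ge2}\Big(1+\frac{2t}{c_l}\Big)^{-1/2}dt .$$
The limit is strictly increasing in $j$. For large $\sigma_1$ we thus have $\lambda_2<\lambda_3<\dots<\lambda_m$, which is the opposite of the order before truncation. The output is still consistent, since $k=1$.

### 3.2. The last singular vector can replace the $k$th

Take $q=0$, $p=1$, $k=10^6$ and $m=k+4$, with
$$M=\operatorname{diag}(\underbrace{500,\dots,500}_{k-1},\,1,\,1,\,1,\,1,\,1/80).$$
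Interlacing gives $\theta_k\ge1$. Almost surely, $\mathcal S$ contains a vector supported on the last five coordinates whose last entry is nonzero. Hence $\theta_{k+1}<1$.

By (7), $EN_{mm}<0.1201$ and $ED_{mm}<0.1$. The discarded vector $x$ has $x^\top Mx\le1$, so its mass on the first block is at most $x(m)^2/499$. Its expected mass on the four middle coordinates therefore exceeds $0.899$. Since $\operatorname{tr}(I-K)=4$, we conclude that
$$\lambda_1=\dots=\lambda_{k-1}>0.999,\qquad \lambda_m>0.779,\qquad \lambda_k=\dots=\lambda_{k+3}<0.776 .$$
After the ties are broken, the averaged estimate converges to $\operatorname{span}(u_1,\dots,u_{k-1},u_m)$.

## 4. Discussion and conclusion

The theorem of Chen, Huang and Wang holds for every spectrum before truncation. After truncation, the largest bound on the condition number that guarantees consistency for all $k$ and $p$ is exactly $\sqrt{(2q+3)/(2q+1)}$, and no gap condition independent of $k$ is enough. When independent runs are combined, one can avoid the problem by averaging before truncating, as the integrated SVD does. If the gap is at least $\sqrt2$, one can also average the truncated right projectors.

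Our reversals have $\ell$ close to $m$. By the continuity argument of Section 2.1, they persist when any number of sufficiently small singular values is appended. They therefore also occur with $\ell\ll m$, at the cost of a larger condition number.

Two questions remain open. The exponents in Theorem 2.2 have the same order in $q$ but are not equal: for $p\ge3$ their ratio is $(2q+3)/(q+1)\le3$. Also, our reversals use large ranks. For $q=0$, we know only that the smallest rank admitting one lies between $2$ and $10^6$.
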